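# A Sharp Lower Bound for Data Shared by Capillarity Equations with Different Exponents, Eikonal Solutions, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wei, Shang and Agarwal applied their inertial forward-backward method to an infinite capillarity system whose data give a constant common solution for every choice of the exponents. We study how far this example can be extended. On a bounded Lipschitz domain in $\mathbb R^n$, $n\ge2$, suppose that a non-constant function solves the capillarity Neumann problem for two different exponents with the same right-hand side $g\in L^2$. We prove that it solves the eikonal equation, and that $|\{|g|>\tau\}|\ge c\,\tau^{-\lceil n/2\rceil}$ for large $\tau$, with an explicit $c>0$. Hence no such function exists for $n\le4$. For every $n\ge5$, an example on a convex Lipschitz domain attains this order. On $C^{1,1}$ domains no such function exists in any dimension. In particular, for $2\le n\le4$ the data of Wei, Shang and Agarwal are the only $L^2$ data that admit a common solution for all admissible exponents.

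**Keywords:** capillarity systems; common zero point; m-accretive mapping; eikonal equation; Neumann problem; focal conic domain

**MSC:** 35J92; 35F21; 35N10; 47H05

## 1. Introduction and Preliminaries

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with Lipschitz boundary $\Gamma$, outer normal $\nu$ and diameter $D$. We write $|E|$ for the Lebesgue measure of a set $E$ and $|M|$ for the Frobenius norm of a matrix $M$. The ball with center $z$ and radius $r$ is $B_r(z)$, and $B_r=B_r(0)$.

Many splitting algorithms are designed for the system of inclusions

$$0\in A_iu+B_iu,\qquad i\in\mathbb N, \tag{1}$$

where $A_i$ is inversely strongly accretive and $B_i$ is m-accretive. Their convergence theorems assume that $\bigcap_{i=1}^\infty(A_i+B_i)^{-1}0\neq\emptyset$. For differential operators, this assumption means that an overdetermined problem is solvable.

For $p>1$, put

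$$\varphi_p(t)=t^{p-1}\Big(1+\frac{t^p}{\sqrt{1+t^{2p}}}\Big),\qquad a_p(\xi)=\varphi_p(|\xi|)\frac{\xi}{|\xi|},\qquad a_p(0)=0 .$$

In 2017, Wei and Chen [1] studied finite systems of capillarity equations governed by $\operatorname{div}a_p(\nabla u)$. In 2019, Wei, Shang and Agarwal [2] wrote the infinite system

$$\begin{cases}-\operatorname{div}a_{p_i}(\nabla u)+h_i(u)=f_i&\text{in }\Omega,\\ a_{p_i}(\nabla u)\cdot\nu=0&\text{on }\Gamma,\end{cases}\qquad i\in\mathbb N, \tag{2}$$

in the form (1) in $L^2(\Omega)$, for $\Gamma$ of class $C^1$. Here

$$h_i(s)=s+\lambda_i\big(|s|^{q_i-1}+|s|^{r_i-1}\big)\operatorname{sgn}s,\qquad \lambda_i>0,\quad q_i,r_i\ge1 .$$

Theorem 7 of [2] verifies the solvability assumption for the data

$$f_i\equiv h_i(k),\qquad i\in\mathbb N, \tag{3}$$

where $k\in\mathbb R$, and Theorem 8 of [2] applies an inertial mid-point algorithm to these data. The data (3) work for all exponents $p_i$, but the solution is only the constant $k$. Can a non-constant solution be obtained in the same way?

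This leads us to ask when one function can solve

$$-\operatorname{div}a_p(\nabla u)=g\ \text{ in }\Omega,\qquad a_p(\nabla u)\cdot\nu=0\ \text{ on }\Gamma \tag{4}$$

for two values of $p$. If $\Gamma$ is $C^1$ and $u\in C^1(\overline\Omega)$, the answer is easy. The gradient vanishes at the maximum points of $u$, and testing both equations with $(u-c)_+$, for $c$ close to $\max u$, shows that $u$ is constant. Classical regularity theory supplies this smoothness when $\Gamma$ is smooth and $g\in L^s$ with $s>n$. It does not supply it for $L^2$ data.

The question turns out to concern the eikonal equation $|\nabla u|=1$, and the closest earlier results are rigidity theorems for that equation. In 2002, Jabin, Otto and Perthame [3] showed that planar zero-energy states are locally Lipschitz away from vortices. In 2012, Ignat [4] proved the same under Sobolev assumptions. Peletier and Veneroni [5] showed that a planar non-oriented eikonal problem with square-integrable divergence is solvable on a $C^2$ domain only if the domain is tubular. In arbitrary dimension, Caffarelli and Crandall [6] proved that a solution on $\mathbb R^n$ with a singular set of zero length is affine or a cone. Our problem has arbitrary dimension, a rough boundary and no prescribed singular set. The recovery of the exponent from a full Dirichlet-to-Neumann map, in one dimension, is treated in [7].

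We obtain the following results for $g\in L^2(\Omega)$ and exponents greater than $\frac{2n}{n+1}$, which is the range used in [2].

(1) A non-constant function that solves (4) for two exponents satisfies $|\nabla u|=1$ and solves (4) for all exponents (Theorem 1).

(2) Its right-hand side obeys the lower bound (Theorem 3)

$$|\{x\in\Omega:|g(x)|>\tau\}|\ \ge\ |\Omega|\,(2D\tau)^{-\lceil n/2\rceil}\qquad\text{for all }\tau\ge n/D. \tag{5}$$

Thus $g\notin L^{\lceil n/2\rceil}(\Omega)$, and necessarily $n\ge5$.

(3) No such function exists if $\Gamma$ is $C^{1,1}$ (Theorem 4).

(4) For every $n\ge5$, the order in (5) is attained on a convex domain (Example 1).

(5) The data for which (2) has a common solution for all admissible exponents are characterized (Theorem 5). For $n\le4$ they are exactly the data (3).

Our examples have Lipschitz boundaries that are not $C^1$. The case left open is described in Remark 5.

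We now collect the facts needed below. For $p>\frac{2n}{n+1}$, the space $W^{1,p}(\Omega)$ embeds compactly in $L^2(\Omega)$.

**Definition 1.** *Let $p>\frac{2n}{n+1}$ and $g\in L^2(\Omega)$. A function $u\in W^{1,p}(\Omega)$ solves $N(p,g)$ if*

$$\int_\Omega a_p(\nabla u)\cdot\nabla\psi\,dx=\int_\Omega g\psi\,dx$$

*for all $\psi\in W^{1,p}(\Omega)$ or, equivalently, for all $\psi\in C^\infty(\overline\Omega)$.*

Direct computation gives, for $t>0$,

$$t^{p-1}\le\varphi_p(t)\le2t^{p-1},\qquad p-1\le\frac{t\varphi_p'(t)}{\varphi_p(t)}\le2p-1, \tag{6}$$

and $\varphi_p(t)-t^{p-1}$ is non-decreasing in $t$. The number $\kappa=\varphi_p(1)=1+1/\sqrt2$ does not depend on $p$. If $p<q$, then

$$\varphi_p(t)>\varphi_q(t)\ \text{ for }0<t<1,\qquad \varphi_p(t)<\varphi_q(t)\ \text{ for }t>1. \tag{7}$$

By (6), the operator $a_p$ satisfies the structure conditions of [8,9].

**Lemma 1.** *(see [8], Theorem 2.1 and Remark 2.8) If $u$ solves $N(p,g)$, then $a_p(\nabla u)\in W^{1,2}_{loc}(\Omega)$.*

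**Lemma 2.** *(see [9], Section 5) Let $a(\xi)$ be $a_p(\xi)$ or $|\xi|^{p-2}\xi$. There are $C,\alpha>0$ such that every weak solution $v\in W^{1,p}_{loc}(\mathbb R^n)$ of $\operatorname{div}a(\nabla v)=0$ satisfies*

$$\operatorname*{osc}_{B_\rho}\nabla v\le C\Big(\frac\rho R\Big)^\alpha\Big(R^{-n}\int_{B_R}|\nabla v|^p\Big)^{1/p},\qquad 0<\rho\le R/4 .$$

*In particular, $v$ is affine if $\int_{B_R}|\nabla v|^p=O(R^n)$ as $R\to\infty$.*

**Lemma 3.** *(see [10]) If $Z\in L^\infty(\Omega;\mathbb R^n)$ and $\operatorname{div}Z\in L^\infty(\Omega)$, then there is $\theta\in L^\infty(\Gamma)$ such that*

$$\int_\Omega(Z\cdot\nabla\psi+\psi\operatorname{div}Z)\,dx=\int_\Gamma\theta\psi\,d\mathcal H^{n-1},\qquad\psi\in W^{1,1}(\Omega). \tag{8}$$

**Lemma 4.** *(see [11]) (1) If $f\in L^1(\mathbb R^n)$, then $r^{1-n}\int_{B_r(z)}|f|\to0$ as $r\to0$, for $\mathcal H^{n-1}$-a.e. $z$.*

*(2) The gradients of two functions in $W^{1,1}_{loc}$ agree a.e. on the set where the functions agree.*

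## 2. Common Solutions for Two Exponents

The following conventions hold throughout this section:

(1) $\Omega$ is as in Section 1, and $m=\lceil n/2\rceil$;

(2) the exponents $p,q$ are greater than $\frac{2n}{n+1}$;

(3) $g\in L^2(\Omega)$.

### *2.1. Reduction to the Eikonal Equation*

The weak Neumann condition concerns only the field $a_p(\nabla u)$. We first transfer it to other fields parallel to $\nabla u$.

**Lemma 5.** *Let $u$ solve $N(p,g)$. Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and compactly supported, with $G(\xi)\in\mathbb R\xi$ for all $\xi$. Suppose that $Z=\zeta\,G(\nabla u)$ with $\zeta\in L^\infty(\Omega)$, and that $\operatorname{div}Z\in L^\infty(\Omega)$. Then $\theta=0$ in (8).*

**Proof.** We use a blow-up argument in five steps.

Step 1. Choice of a boundary point.

Locally $\Omega=\{x_n>\gamma(x')\}$ with $\gamma$ Lipschitz. Put $\Theta(x')=\theta(x',\gamma(x'))\sqrt{1+|\nabla\gamma(x')|^2}$. For almost every boundary point $z=(z',\gamma(z'))$, the function $\gamma$ is differentiable at $z'$, the point $z'$ is a Lebesgue point of $\Theta$, and $r^{1-n}\int_{\Omega\cap B_r(z)}g^2\to0$ by Lemma 4.

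Translate such a point to the origin. It suffices to prove that $\Theta(0)=0$. Let $P=\{x_n>\nabla\gamma(0)\cdot x'\}$, and let $\nu_0$ be a unit normal to $\partial P$.

Step 2. Choice of the scales.

Put $E(r)=\big(r^{-n}\int_{\Omega\cap B_r}|\nabla u|^p\big)^{1/p}$. This function is continuous on $(0,\infty)$ and tends to $0$ at infinity.

*Case I: $E$ is bounded.* Take $r_j=1/j$ and $K_j=1$.

*Case II: $E$ is unbounded.* Let $r_j$ maximize $E$ on $[1/j,\infty)$, and take $K_j=E(r_j)$. Then $K_j\to\infty$ and $r_j\to0$.

On $\Omega_j=\Omega/r_j$ define $v_j(x)=(u(r_jx)-c_j)/(r_jK_j)$, with constants $c_j$ chosen below. In both cases $\mathbf 1_{\Omega_j}\to\mathbf 1_P$ a.e., and

$$\int_{\Omega_j\cap B_R}|\nabla v_j|^p\le CR^n\qquad(R\ge1). \tag{9}$$

In Case II we also have $\int_{\Omega_j\cap B_1}|\nabla v_j|^p=1$.

Let $\gamma_j(x')=\gamma(r_jx')/r_j$. Extend $v_j$ below the graph of $\gamma_j$ by $v_j(x',x_n)=v_j(x',2\gamma_j(x')-x_n)$. These reflections are uniformly bi-Lipschitz, and the extension is defined on any fixed ball for large $j$. Choose $c_j$ so that $\int_{B_1}v_j=0$. Along a subsequence, $v_j\to v$ weakly in $W^{1,p}_{loc}(\mathbb R^n)$ and strongly in $L^p_{loc}$ and $L^2_{loc}$.

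Step 3. $\mathbf 1_{\Omega_j}\nabla v_j\to\mathbf 1_P\nabla v$ in $L^p_{loc}(\mathbb R^n)$.

Put $a^j(\xi)=K_j^{1-p}a_p(K_j\xi)$ and $g_j(x)=r_jK_j^{1-p}g(r_jx)$. Then

$$\int_{\Omega_j}a^j(\nabla v_j)\cdot\nabla\psi=\int_{\Omega_j}g_j\psi,\qquad\psi\in W^{1,p}(\Omega_j). \tag{10}$$

By Step 1, $\mathbf 1_{\Omega_j}g_j\to0$ in $L^2_{loc}$. Moreover, $|a^j(\xi)|\le2|\xi|^{p-1}$ and $a^j\to a^\infty$ locally uniformly, where $a^\infty=a_p$ in Case I and $a^\infty(\xi)=2|\xi|^{p-2}\xi$ in Case II.

Let $0\le\eta\in C_c^\infty(\mathbb R^n)$. Taking $\psi=\eta(v_j-v)$ in (10) gives

$$\int_{\Omega_j}\eta\,a^j(\nabla v_j)\cdot(\nabla v_j-\nabla v)\to0 .$$

The same holds with $a^j(\nabla v)$ in place of $a^j(\nabla v_j)$, because $\mathbf 1_{\Omega_j}a^j(\nabla v)$ converges strongly in $L^{p/(p-1)}_{loc}$. Since $a^j(\xi)-|\xi|^{p-2}\xi$ is monotone,

$$(a^j(\xi)-a^j(\xi'))\cdot(\xi-\xi')\ge c_p(|\xi|+|\xi'|)^{p-2}|\xi-\xi'|^2 .$$

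Subtracting the two limits, and using Hölder's inequality and (9) if $p<2$, we obtain $\int_{\Omega_j}\eta|\nabla v_j-\nabla v|^p\to0$. This proves the claim.

Step 4. The fields $Z_j(x)=\mathbf 1_{\Omega_j}(x)Z(r_jx)$ satisfy $Z_j\cdot\nu_0\to0$ in $L^1_{loc}(\mathbb R^n)$.

By Step 3 and (10), $\int_Pa^\infty(\nabla v)\cdot\nabla\psi=0$ for all $\psi\in C_c^\infty(\mathbb R^n)$. Hence the even reflection of $v|_P$ across $\partial P$ is a weak solution on $\mathbb R^n$. By (9) and Lemma 2, it is affine. Thus $\nabla v=\xi$ in $P$ for a constant vector $\xi$, and evenness gives $\xi\cdot\nu_0=0$.

We have $|Z_j\cdot\nu_0|\le\|\zeta\|_\infty\mathbf 1_{\Omega_j}|G(K_j\nabla v_j)\cdot\nu_0|$. In Case I the right side tends to $0$ locally in measure, because $G(\xi)\cdot\nu_0=0$. In Case II the normalization on $B_1$ gives $\xi\ne0$, and the same conclusion follows because $K_j\to\infty$ and $G$ has compact support. The fields are uniformly bounded, so the claim follows.

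Step 5. $\Theta(0)=0$.

Let $\psi\in C_c^\infty(\mathbb R^n)$. Apply (8) to $\psi(x/r_j)$ and divide by $r_j^{n-1}$:

$$\int_{\mathbb R^n}Z_j\cdot\nabla\psi\,dx+O(r_j)=\int_{\mathbb R^{n-1}}\Theta(r_jx')\psi(x',\gamma_j(x'))\,dx' .$$

Letting $j\to\infty$ and using Step 4, we get

$$\Big|\Theta(0)\int_{\mathbb R^{n-1}}\psi(x',\nabla\gamma(0)\cdot x')\,dx'\Big|\le\|Z\|_\infty\int_{\mathbb R^n}|\nabla\psi-(\nabla\psi\cdot\nu_0)\nu_0|\,dx .$$

Replace $\psi(y+s\nu_0)$, $y\in\partial P$, by $\psi(y+s\nu_0/\varepsilon)$. The left side is unchanged, and the right side is multiplied by $\varepsilon$. Hence $\Theta(0)=0$. □

Consider the eikonal Neumann problem

$$\begin{cases}u\in W^{1,\infty}(\Omega),\quad|\nabla u|=1\ \text{a.e.},\quad\Delta u\in L^2(\Omega),\\[2pt] \displaystyle\int_\Omega\nabla u\cdot\nabla\psi=-\int_\Omega\psi\,\Delta u\quad\text{for all }\psi\in C^\infty(\overline\Omega).\end{cases} \tag{11}$$

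**Theorem 1.** *Let $p<q$. If a non-constant function $u$ solves both $N(p,g)$ and $N(q,g)$, then $u$ satisfies (11) and $g=-\kappa\Delta u$. Conversely, a solution of (11) solves $N(p,-\kappa\Delta u)$ for every $p$.*

**Proof.** The converse holds because $a_p(\xi)=\kappa\xi$ when $|\xi|=1$. For the first assertion, let $G(\xi)=a_p(\xi)-a_q(\xi)$ for $|\xi|\le1$ and $G(\xi)=0$ otherwise. Put $Z=G(\nabla u)$.

Step 1. $\operatorname{div}Z=0$.

The map $G\circ a_p^{-1}$ has the form $X\mapsto\rho(|X|)X/|X|$. Here $\rho(s)=s-\varphi_q(\varphi_p^{-1}(s))$ on $[0,\kappa]$, and $\rho=0$ on $[\kappa,\infty)$. By (6) and (7), $\varphi_q'/\varphi_p'\le(2q-1)/(p-1)$ on $(0,1]$. So $\rho$ is Lipschitz with $\rho(0)=0$, and $G\circ a_p^{-1}$ is Lipschitz.

By Lemma 1, both $Z$ and $V=a_p(\nabla u)-a_q(\nabla u)$ belong to $W^{1,2}_{loc}(\Omega)$. The two equations give $\operatorname{div}V=0$. At almost every point, $Z=V$ or $Z=0$. Lemma 4(2) now gives $\operatorname{div}Z=0$.

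Step 2. $|\nabla u|\in\{0,1\}$ a.e.

Lemma 5 and (8), with $\psi=u$, give

$$\int_{\{|\nabla u|\le1\}}\big(\varphi_p(|\nabla u|)-\varphi_q(|\nabla u|)\big)|\nabla u|\,dx=0 .$$

Testing both equations with $u$ shows that the same integral over $\Omega$ vanishes. Hence it also vanishes over $\{|\nabla u|>1\}$. The claim follows from (7).

Step 3. $u$ satisfies (11).

By Step 2, $\kappa\nabla u=a_p(\nabla u)\in W^{1,2}_{loc}(\Omega)$. Thus $|\nabla u|$ is a Sobolev function with values in $\{0,1\}$, so it is constant on the connected set $\Omega$. Since $u$ is not constant, $|\nabla u|=1$. The rest follows from $N(p,g)$. □

### *2.2. The Lower Bound*

For a symmetric $n\times n$ matrix $M$, let $\Lambda(M)$ be the open interval of those $t$ for which $I+tM$ is positive definite. For $t\in\Lambda(M)$, put

$$M_t=M(I+tM)^{-1},\qquad J_M(t)=\det(I+tM).$$

Diagonalizing $M$, we find

$$\frac{d}{dt}M_t=-M_t^2,\quad \frac{J_M'(t)}{J_M(t)}=\operatorname{tr}M_t,\quad\Lambda(M_t)=\Lambda(M)-t,\quad J_{M_t}(s)=\frac{J_M(s+t)}{J_M(t)}. \tag{12}$$

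A solution of (11) lies in $W^{2,2}_{loc}(\Omega)$ by interior regularity for the Laplacian. The next theorem shows that almost every characteristic meets a focal point in both directions without leaving $\overline\Omega$.

**Theorem 2.** *Let $u$ satisfy (11), and put $b=\nabla u$ and $S=\nabla^2u$. For a.e. $x\in\Omega$,*

$$x+tb(x)\in\overline\Omega\qquad\text{for all }t\in\Lambda(S(x)). \tag{13}$$

*In particular, $\Lambda(S(x))$ has length at most $D$. Moreover, for every Borel function $F\ge0$ of a symmetric matrix,*

$$\int_\Omega F(S)\,dx=\int_\Omega\frac{\int_{\Lambda(S)}F(S_t)J_S(t)\,dt}{\int_{\Lambda(S)}J_S(t)\,dt}\,dx . \tag{14}$$

**Proof.** Let $\mathcal X$ be the space of triples $\omega=(x,\xi,M)$ with $x,\xi\in\mathbb R^n$ and $M$ symmetric. Let $\mu$ be the image of Lebesgue measure on $\Omega$ under $x\mapsto(x,b(x),S(x))$. For $\Phi\in C_c^1(\mathcal X)$, define

$$\mathcal L\Phi=\xi\cdot\nabla_x\Phi-\partial_M\Phi[M^2]+\Phi\operatorname{tr}M .$$

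Step 1. $\int\mathcal L\Phi\,d\mu=0$ for all $\Phi\in C_c^1(\mathcal X)$.

Differentiating $|b|^2=1$ gives $Sb=0$. On a relatively compact open subset of $\Omega$, let $W_h$ be the matrix with columns $w_k(x)=(b(x+he_k)-b(x))/h$. Using $Sb=0$ at both $x$ and $x+he_k$, we obtain

$$(b\cdot\nabla)w_k=\frac1hS(x+he_k)b(x)=-S(x+he_k)w_k .$$

As $h\to0$, it follows that $W_h\to S$ in $L^2_{loc}$ and $(b\cdot\nabla)W_h\to-S^2$ in $L^1_{loc}$.

Extend $\Phi$ to all matrices by composing it with symmetrization. The chain rule and $(b\cdot\nabla)b=0$ give

$$\operatorname{div}\big(\Phi(x,b,W_h)\,b\big)=b\cdot\nabla_x\Phi+\partial_M\Phi[(b\cdot\nabla)W_h]+\Phi\operatorname{tr}S,$$

where $\Phi$ and its derivatives are evaluated at $(x,b,W_h)$. These functions are bounded and continuous. Passing to the limit along a sequence for which $W_h\to S$ a.e., we get

$$\operatorname{div}\big(\Phi(x,b,S)\,b\big)=(\mathcal L\Phi)(x,b,S)\in L^\infty(\Omega).$$

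Since $u$ solves $N(2,-\kappa\Delta u)$, Lemma 5 applies with $\zeta=\Phi(x,b,S)$ and $G(\xi)=(2-|\xi|)_+\xi$. Taking $\psi=1$ in (8) proves the claim.

Step 2. Let $U_t=\{\omega:t\in\Lambda(M)\}$ and $T_t\omega=(x+t\xi,\xi,M_t)$. For every $t\in\mathbb R$ and every Borel function $\Phi\ge0$,

$$\int_{U_t}\Phi(T_t\omega)J_M(t)\,d\mu=\int_{U_{-t}}\Phi\,d\mu . \tag{15}$$

By (12), $T_t$ is a diffeomorphism of $U_t$ onto $U_{-t}$, with inverse $T_{-t}$. Both sides of (15) define Radon measures on $U_{-t}$, so it suffices to treat $\Phi\in C_c^1(U_{-t})$.

For $s$ between $0$ and $t$ we have $U_{-t}\subset U_{-s}$. Put $\Phi_s(\omega)=J_M(s)\Phi(T_s\omega)$ on $U_s$, and $\Phi_s=0$ elsewhere. As a function of $(s,\omega)$, this is supported in the compact set $\{(s,T_{-s}\omega'):\omega'\in\operatorname{supp}\Phi\}$. That set lies in the open set $\{(s,\omega):\omega\in U_s\}$, so the function is $C^1$.

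By (12), $\Phi_{s+h}(\omega)=J_M(h)\Phi_s(T_h\omega)$ for small $h$. Hence $\partial_s\Phi_s=\mathcal L\Phi_s$. By Step 1, $\int\Phi_s\,d\mu$ does not depend on $s$, which gives (15).

Step 3. Proof of (13).

In (15), let $\Phi$ be the indicator of $\{x\notin\Omega\}$. The right side is zero. So, for each fixed $t$, we have $x+tb(x)\in\Omega$ for a.e. $x$ with $t\in\Lambda(S(x))$. Applying this to all rational $t$ and taking limits gives (13).

Step 4. Proof of (14).

Put $w(M)=\int_{\Lambda(M)}J_M(t)\,dt$. By Step 3, $0<w<\infty$ $\mu$-a.e. By (12), $w(M_t)=w(M)/J_M(t)$ and $J_{M_t}(-t)=1/J_M(t)$. Applying (15) to $\Phi=F(M)J_M(-t)/w(M)$, taken as $0$ where $w=\infty$, we obtain

$$\int_{U_t}\frac{F(M_t)J_M(t)}{w(M)}\,d\mu=\int_{U_{-t}}\frac{F(M)J_M(-t)}{w(M)}\,d\mu .$$

Integration over $t\in\mathbb R$ and Tonelli's theorem give (14). □

**Remark 1.** *Step 1 is a renormalization argument in the spirit of DiPerna and Lions [12]. Formula (14) is related to the decomposition of Lebesgue measure along transport rays, as in [13]. What the Neumann condition adds is that the average extends over the whole interval between two focal points.*

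**Theorem 3.** *If a non-constant function solves $N(p,g)$ and $N(q,g)$ with $p\ne q$, then*

$$|\{x\in\Omega:|g(x)|>\tau\}|\ge|\Omega|\,(2D\tau)^{-m}\qquad\text{for all }\tau\ge n/D .$$

*Consequently $g\notin L^m(\Omega)$ and $n\ge5$.*

**Proof.** By Theorem 1, the function satisfies (11), and $|g|=\kappa|\operatorname{tr}S|\ge|\operatorname{tr}S|$. Fix a point $x$ at which (13) and $Sb=0$ hold. Write $M=S(x)$, and let $L\le D$ be the length of $\Lambda(M)$. Put $\delta=1/(2D\tau)\le1/(2n)$.

Step 1. One side of $\Lambda(M)$ carries at most $m-1$ roots of $J_M$.

Since $Mb=0$, the polynomial $J_M$ has degree at most $n-1$. Its roots are real, lie outside $\Lambda(M)$, and include both endpoints. Hence one side carries at most $\lfloor(n-1)/2\rfloor=m-1$ roots, counted with multiplicity.

Parametrize $\Lambda(M)$ by the distance $s\in(0,L)$ from the endpoint on that side. Then $J_M$ becomes

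$$J(s)=c\prod_{i=1}^k(s+\alpha_i)\prod_{i=1}^l(\beta_i-s),$$

where $c>0$, $\alpha_1=0$, $\alpha_i\ge0$, $\beta_i\ge L$, $k\le m-1$ and $l\le n-2$.

Step 2. $|\operatorname{tr}M_t|>\tau$ when $0<s<\delta L$.

For such $s$ we have $L-s\ge(2n-1)s$. By (12),

$$|\operatorname{tr}M_t|=\frac{|J'(s)|}{J(s)}\ge\frac1s-\frac{n-2}{L-s}>\frac1{2s}>\tau .$$

Step 3. Conclusion.

The factorization gives $J(\delta s)\ge\delta^{m-1}J(s)$ on $(0,L)$. Therefore

$$\int_0^{\delta L}J(s)\,ds\ge\delta^m\int_0^LJ(s)\,ds .$$

Let $F$ be the indicator of $\{|\operatorname{tr}M|>\tau\}$. By Step 2, the quotient in (14) is at least $\delta^m$ for a.e. $x$. This proves the lower bound.

If $g$ belonged to $L^m(\Omega)$, then $\tau^m|\{|g|>\tau\}|$ would tend to $0$. So $g\notin L^m(\Omega)$. Since $g\in L^2(\Omega)$, we conclude that $m\ge3$, that is, $n\ge5$. □

### *2.3. Domains with $C^{1,1}$ Boundary*

**Theorem 4.** *Let $\Gamma$ be of class $C^{1,1}$, with $n\ge2$ arbitrary. Then every function that solves $N(p,g)$ and $N(q,g)$ with $p\neq q$ is constant.*

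**Proof.** Otherwise the function satisfies (11). We use the notation of Theorem 2.

Step 1. $\int_\Omega|S|^2=\int_\Omega(\Delta u)^2<\infty$.

Apply (14) to $F(M)=(\operatorname{tr}M)^2$. For a.e. $x$, the polynomial $J=J_{S(x)}$ satisfies $\int_{\Lambda(S(x))}(J')^2/J<\infty$. Hence neither endpoint is a simple root, and $J'$ vanishes at both. By (12),

$$J''=\big((\operatorname{tr}S_t)^2-|S_t|^2\big)J .$$

So $(\operatorname{tr}S_t)^2J$ and $|S_t|^2J$ have the same integral over $\Lambda(S(x))$. The claim follows from (14).

Step 2. For a.e. $x\in\Omega$ and every ball $B_\rho(y)\supset\Omega$,

$$|S(x)|^2\ge\frac2{\rho^2-|x-y|^2}. \tag{16}$$

Write $\Lambda(S(x))=(t_-,t_+)$. The numbers $-1/t_\pm$ are distinct eigenvalues of $S(x)$, so $|S(x)|^2\ge2/(t_+|t_-|)$. By (13), both points $x+t_\pm b(x)$ lie in the closed ball. The intersecting chords theorem gives $t_+|t_-|\le\rho^2-|x-y|^2$.

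Step 3. Steps 1 and 2 are incompatible.

Assume that $0\in\Omega$. For $y\in\partial B_{2D}$, choose a point $z=z(y)\in\Gamma$ farthest from $y$, and put $\rho=|z-y|\le3D$. Then $\Omega\subset B_\rho(y)$ and

$$y=z-\rho\,\nu(z),\qquad\rho=z\cdot\nu(z)+\sqrt{(z\cdot\nu(z))^2+4D^2-|z|^2}.$$

Since $\nu$ is Lipschitz and $|z|\le D$, it follows that $|y-y'|\le C|z(y)-z(y')|$.

For small $\varepsilon$, we can therefore find at least $c\,\varepsilon^{1-n}$ points $z(y)$ at mutual distances greater than $2\varepsilon$. The sets $\Omega\cap B_\varepsilon(z(y))$ are disjoint, and each has measure at least $c\,\varepsilon^n$. On each of them, $\rho^2-|x-y|^2\le6D\varepsilon$. By (16),

$$\big|\{|S|^2\ge1/(3D\varepsilon)\}\big|\ge c^2\varepsilon$$

for all small $\varepsilon$. This contradicts $|S|^2\in L^1(\Omega)$. □

### *2.4. Sharpness*

**Example 1.** *Let $n\ge5$, and write $x=(y,z)\in\mathbb R^m\times\mathbb R^{n-m}$. On the convex domain $\Omega_*=\{|y|+|z|<1\}$, the function*

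$$u_*(y,z)=\sqrt{(1-|y|)^2+|z|^2}$$

*satisfies (11), and $|\{x\in\Omega_*:|\Delta u_*|>\tau\}|\le C_n\tau^{-m}$ for $\tau\ge1$. Thus neither the exponent $m$ nor the dimension $5$ in Theorem 3 can be improved.*

**Proof.** The function $u_*$ is the distance to the sphere $\Sigma_1=\{|y|=1,\ z=0\}$. It is smooth outside $\Sigma_1$ and $\Sigma_2=\{y=0\}$. There,

$$\nabla u_*=\frac1{u_*}\Big((|y|-1)\frac y{|y|},\ z\Big),\qquad\Delta u_*=\frac{n-m}{u_*}-\frac{(m-1)(1-|y|)}{|y|\,u_*}.$$

Thus $|\nabla u_*|=1$ and

$$|\Delta u_*|\le\frac{n-m}{\operatorname{dist}(x,\Sigma_1)}+\frac{m-1}{\operatorname{dist}(x,\Sigma_2)}.$$

The codimensions of $\Sigma_1$ and $\Sigma_2$ are $n-m+1\ge m$ and $m$. This gives the distribution estimate. As $m\ge3$, it also gives $\Delta u_*\in L^2(\Omega_*)$.

At almost every boundary point, $\nu=\frac1{\sqrt2}(y/|y|,z/|z|)$, and so

$$\nabla u_*\cdot\nu=\frac{|y|-1+|z|}{\sqrt2\,u_*}=0 .$$

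Let $\chi_\varepsilon$ vanish within distance $\varepsilon$ of $\Sigma_1\cup\Sigma_2$, equal $1$ beyond distance $2\varepsilon$, and satisfy $|\nabla\chi_\varepsilon|\le C/\varepsilon$. Then $\int_{\Omega_*}|\nabla\chi_\varepsilon|=O(\varepsilon^{m-1})$. Applying the divergence theorem to $\psi\chi_\varepsilon\nabla u_*$ and letting $\varepsilon\to0$ gives (11). □

**Remark 2.** *For $n=3$, the formula for $u_*$ describes the classical toric focal conic texture of smectic liquid crystals (see [14]), which suggested Example 1. For $n=3,4$ the same computation works, except that $\Delta u_*$ lies only in weak $L^2$. So in these dimensions the assumption $g\in L^2$ cannot be relaxed to weak $L^2$.*

By Theorem 4, problem (11) has no solution on a ball. If the dimension is allowed to grow, it has solutions on arbitrarily small Lipschitz perturbations of a ball.

**Example 2.** *Let $N\ge4$ be even. Identify $\mathbb R^n$, $n=N^2$, with the Hermitian $N\times N$ matrices $X$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_N$. Put $\xi_i=(-1)^{i+1}/\sqrt N$ and*

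$$u(X)=\sum_{i=1}^N\xi_i\sigma_i,\qquad\Omega=\{X:|X|^2-u(X)^2<1\}.$$

*Then $u$ satisfies (11), and the radial function of $\Omega$ differs from $1$ by $O(N^{-1/2})$ in the Lipschitz norm.*

**Proof.** We use standard facts about Hermitian matrices (see [15]). By the Hoffman–Wielandt inequality, $u$ is $1$-Lipschitz. It is positively homogeneous, and $0\le u\le(\sigma_1-\sigma_N)/\sqrt N\le\sqrt{2/N}\,|X|$. The radial function of $\Omega$ is $(1-u^2)^{-1/2}$ on the unit sphere, which gives the last assertion.

Where the eigenvalues are simple, $|\nabla u|=1$ and

$$\Delta u=2\sum_{i<j}\frac{\xi_i-\xi_j}{\sigma_i-\sigma_j}.$$

This function is locally square integrable, since the Jacobian in eigenvalue coordinates is a constant multiple of $\prod_{i<j}(\sigma_i-\sigma_j)^2$. The matrices with a multiple eigenvalue form an algebraic set of codimension $3$. A cut-off argument as in Example 1 shows that the formula holds in distributions on $\mathbb R^n$.

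Put $Q=|X|^2-u^2$. Euler's identity gives $\nabla u\cdot\nabla Q=0$. Hence $\int\chi(Q)(\nabla u\cdot\nabla\psi+\psi\Delta u)=0$ for smooth $\chi$ and $\psi\in C_c^\infty(\mathbb R^n)$. Letting $\chi$ tend boundedly to $\mathbf 1_{(-\infty,1)}$ gives (11). □

**Remark 3.** *All results of this section hold for the $p$-Laplacian, with the same proofs. One takes $\varphi_p(t)=t^{p-1}$ and $\kappa=1$, and $a^\infty(\xi)=|\xi|^{p-2}\xi$ in both cases of Lemma 5.*

## 3. Applications

### *3.1. Weak Solutions of the Capillarity System*

Fix $\lambda_i>0$, $q_i,r_i\ge1$ and $f_i\in L^2(\Omega)$ for $i\in\mathbb N$.

**Definition 2.** *(see [2], Example 2) A sequence $(p_i)$ is admissible if $p_i>\frac{2n}{n+1}$ for all $i$, and $q_i,r_i\le\frac{np_i}{n-p_i}$ whenever $p_i<n$. A function $u\in W^{1,p_i}(\Omega)$ solves the $i$-th equation of (2) if*

$$\int_\Omega\big(a_{p_i}(\nabla u)\cdot\nabla\psi+h_i(u)\psi\big)=\int_\Omega f_i\psi,\qquad\psi\in W^{1,p_i}(\Omega). \tag{17}$$

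*A common solution is a function that satisfies (17) for every $i$.*

For the mappings $A_i,B_i$ of Lemmas 10 and 11 in [2], the common solutions form the set $\bigcap_{i=1}^\infty(A_i+B_i)^{-1}0$.

**Lemma 6.** *Equation (17) has at most one solution $u$. For this solution, $h_i(u)\in L^2(\Omega)$, and so $u$ solves $N(p_i,f_i-h_i(u))$.*

**Proof.** Uniqueness holds because $a_{p_i}$ is monotone and $h_i$ is strictly increasing. For $j\in\mathbb N$, let

$$\psi_j=\operatorname{sgn}(u)\min\{j,(|h_i(u)|-h_i(1))_+\}.$$

This is a non-decreasing Lipschitz function of $u$, and $\psi_j^2\le h_i(u)\psi_j$. Taking $\psi=\psi_j$ in (17) gives $\|\psi_j\|_{L^2}\le\|f_i\|_{L^2}$. Now let $j\to\infty$. □

### *3.2. Data That Admit a Common Solution for All Exponents*

**Theorem 5.** *The following statements are equivalent:*

*(i) system (2) has a common solution for every admissible sequence;*

*(ii) it has a common solution for each of two admissible sequences that agree at some index and differ at another;*

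*(iii) there is a function $u$, either constant or satisfying (11), such that $f_i=h_i(u)-\kappa\Delta u$ for all $i$.*

*In that case $u$ is the unique common solution. If $u$ is not constant, then for every $i$,*

$$\liminf_{\tau\to\infty}\tau^{\lceil n/2\rceil}|\{|f_i|>\tau\}|\ge|\Omega|\,(2D)^{-\lceil n/2\rceil}. \tag{18}$$

**Proof.** Every sequence with $p_i\ge n$ is admissible, so (i) implies (ii). The converse part of Theorem 1 shows that (iii) implies (i), the constant case being immediate.

Assume (ii). Lemma 6, applied at an index where the sequences agree, shows that the two common solutions are the same function $u$. At an index $j$ where they differ, $u$ solves $N(p,f_j-h_j(u))$ for two values of $p$. By Theorem 1, $u$ is constant or satisfies (11). In either case $a_{p_i}(\nabla u)=\kappa\nabla u$ for all $i$, and (17) gives (iii).

Uniqueness follows from Lemma 6. Finally, $h_i(u)$ is bounded, so (18) follows from Theorem 3 with $g=-\kappa\Delta u$. □

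**Corollary 1.** *Suppose that at least one of the following holds:*

*(a) $n\le4$;*

*(b) $f_i\in L^{\lceil n/2\rceil}(\Omega)$ for some $i$;*

*(c) $\Gamma$ is of class $C^{1,1}$.*

*Then the statements of Theorem 5 hold if and only if there is $k\in\mathbb R$ such that*

$$f_i\equiv\lambda_i\big(|k|^{q_i-1}+|k|^{r_i-1}\big)\operatorname{sgn}k+k\qquad\text{for all }i .$$

**Proof.** A non-constant $u$ in (iii) is excluded by (18) under (a) or (b), and by Theorems 1 and 4 under (c). □

**Corollary 2.** *Let $n\ge5$, $\Omega=\Omega_*$ and $f_i=h_i(u_*)-\kappa\Delta u_*$. Then $f_i\in L^s(\Omega)$ for $1\le s<\lceil n/2\rceil$, in particular for $s=2$. For every admissible sequence, the non-constant function $u_*$ is the common solution of (2).*

**Proof.** Combine Example 1 with Theorem 5. □

**Remark 4.** *Corollary 1 is a converse to Theorem 7 of [2], and case (a) covers all domains considered there in dimensions $2$, $3$ and $4$. For one fixed sequence with $p_i\ge2$, other solvable data are easy to produce: choose a non-zero $u\in C_c^\infty(\Omega)$ and define $f_i$ by (2). These data are bounded, so Corollary 1 shows that any admissible change of a single exponent, however small, makes $\bigcap_{i=1}^\infty(A_i+B_i)^{-1}0$ empty. The solvability assumption of the algorithms in [2] then fails.*

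**Remark 5.** *We do not know whether (11) can have a solution when $n\ge5$ and $\Gamma$ is $C^1$ but not $C^{1,1}$. Theorem 5 and the bound (18) hold on such domains, but the sharpness of the bound is proved here only within the class of Lipschitz domains.*
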